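# The Makespan of Car Resequencing in Arbitrary Recirculating Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A return lane lets a buffer deliver any car sequence that it has room to store. We ask how long this takes in every recirculating layout: any strongly connected network of $N$ one-car cells and one-way conveyors, with one entrance and one exit, other than a single cycle. ***Methodology/results:*** Define the *overtaking capacity* $\omega$ as the number of cells outside a largest set of cells that lie on exactly the same cycles. Consider sequences of at least $N$ cars that require storing at most $W\le(1-\varepsilon)N$ cars at a time, for fixed $\varepsilon>0$. We prove that their worst-case makespan per car is $1+W/\omega$, up to factors polylogarithmic in $N$. For a batch of exactly $N$ cars, which may fill every cell, the makespan is $N^2/\omega$ up to such factors, both in the worst case and for almost all target sequences. The schedules are computable in expected polynomial time. ***Managerial implications:*** The number of cells decides which sequences are feasible. In these asymptotic regimes, overtaking capacity decides the worst-case speed, and all other features of the layout contribute only polylogarithmic factors.

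## 1. Introduction

The shops of a car plant prefer different production orders, so buffers between them rearrange the cars. A *mix bank* (MB) consists of parallel first-in-first-out lanes. Adding a *return lane* (RL) gives the MB-RL, in which a car can go around and choose a lane again.

Guo and Côté (2026) introduced the problem of minimizing the *resequencing makespan* in an MB-RL. They showed that this buffer can realize every sequence that fits in it, proved the problem NP-complete, and solved instances with up to 120 cars. In their experiments, extra lanes shorten the makespan while longer lanes lengthen it. Behind these findings lies a design question: which property of a buffer makes it fast?

Circulating the cars until the next one due reaches the exit can cost a lap per car. It is not evident that one can do much better. In a full buffer, a car moves only when a whole cycle of cars moves with it, and conveyors cannot run backward to undo the disturbance.

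We answer the question up to polylogarithmic factors for all recirculating layouts other than a single cycle. These include any network of mix banks and pull-off tables closed by a return lane, as well as nested and interlocking conveyor loops. We make three contributions.

1. We identify one easily computed parameter, $\omega$, that governs the worst-case time per car. This holds at every level of disorder that leaves a fixed fraction of the cells spare.
2. We show that a single batch needs no spare cell. This rests on a new rearrangement theorem for fully occupied directed graphs.
3. We prove a lower bound for each instance in terms of a crossing number, which shows that both results are tight.

Section 2 discusses earlier work, and Section 3 states the problem and the results. Section 4 constructs the schedules. Section 5 gives the lower bound and the design consequences, and Section 6 concludes. Proofs not given in the text are in the supplement.

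## 2. Literature Review

Boysen et al. (2012) survey resequencing on assembly lines and list the return lane as a research topic. Guo and Côté (2026) measure its value numerically. Karrenbauer et al. (2022) analyze how much disorder parallel queues can remove.

Sorting in networks of queues and stacks goes back to Tarjan (1972), among others. Felsner and Pergel (2008) characterize the networks that sort $d$ items in $\Theta(d\log d)$ moves, and Biedl et al. (2010) give further bounds for cyclic networks. These models count transfers between storage elements of unlimited size. Here storage is finite and travel takes time.

Finite storage appears in pebble motion and multi-agent path finding. For undirected graphs, Alon et al. (1994) study routing by parallel swaps. Yu and Rus (2015) show that $O(N^2)$ rotations of cycles reach every reachable arrangement of a full graph. McManamon and Yu (2026) obtain makespan $O(N^2/k)$ on $k$-connected graphs with $k\ge3$. In these settings every move is reversible. The closest work on directed graphs is by Nebel (2023), who proves that solvable instances on strongly connected digraphs have plans of polynomial length. Theorem 4 below gives makespan $\tilde O(N^2/\omega)$.

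We borrow several ideas:

- Two opposite paths contain a chain of cycles (see Feldman and Ruhl 2006).
- The commutator of two overlapping cycles has small support, as used by Nebel (2023).
- Shuffles can be analyzed through collisions of a few cards (Morris 2009).
- Our mixing potential follows Khandekar et al. (2009), and random intermediate destinations come from Valiant and Brebner (1981).
- The link between crossing number and bisection width is due to Leighton (1984).

## 3. The Car Resequencing Problem in a General Layout

### 3.1 Problem Definition

A *layout* is a strongly connected digraph $G$, without self-loops or parallel arcs, on a set $S$ of $N\ge3$ cells. It has an entrance cell and an exit cell. Paths and cycles are directed and simple.

In each time unit (TU), every car stays put or moves along one arc. One car may arrive in the entrance cell from upstream, and the car in the exit cell may go downstream. No cell ever holds two cars. As in Guo and Côté (2026), a car may enter a cell that is vacated in the same TU, so a full cycle can turn. This includes cycles of length two, if there are any.

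Cars $1,\dots,d$ enter in this order, and car $k$ must be the $p_k$-th to leave. Let $T^*$ be the minimum makespan. The *storage requirement* is
$$W=1+\max_k|\{v<k:p_v>p_k\}|.$$
When car $k$ enters, the cars in this set are still inside, so feasibility requires $W\le N$.

**Definition 1.** Two cells are *in series* if they lie on exactly the same cycles. The equivalence classes are the *series classes*. The *overtaking capacity* $\omega$ is $N$ minus the size of a largest series class.

Two cells are in series exactly when deleting either leaves the other on no cycle, so $\omega$ is computable in polynomial time. We have $\omega=0$ only when $G$ is a single cycle. **Unless stated otherwise, $G$ is not a single cycle.**

We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $X\le c_1(\log N)^{c_2}Y$ for absolute constants $c_1,c_2$. The symbols $\gtrsim$ and $\tilde\Theta$ are used accordingly.

**Theorem 1.** *The following hold in every layout other than a single cycle.*

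*(i) Every instance with $W\le N$ is feasible, and*
$$T^*\lesssim\Big(1+\frac W\omega\Big)\,N\,\Big(1+\frac{\max\{d-N,0\}}{N+1-W}\Big).$$
*A schedule meeting this bound can be computed in expected time polynomial in $N$ and $d$.*

*(ii) For each $W\le\min\{d,N\}$, some instance with $d$ cars and storage requirement at most $W$ has $T^*=\Omega(d(1+W/\omega))$. If $d\le N$, then $T^*=\Omega(d+d^2/\omega)$ for all but a $2^{-\Omega(d)}$ fraction of the downstream sequences.*

**Corollary 2.** *(i) Fix $\varepsilon>0$, and let $d\ge N$ and $W\le(1-\varepsilon)N$. The largest $T^*$ among instances with storage requirement at most $W$ is $\tilde\Theta(d(1+W/\omega))$, with constants depending on $\varepsilon$.*

*(ii) For $d=N$, we have $T^*=\tilde\Theta(N^2/\omega)$ in the worst case and for almost all sequences.*

The next lemma explains why a series class acts as a single file.

**Lemma 3.** *The cells of a series class $F$ can be numbered cyclically as $v_1,\dots,v_m$ so that every walk leaving $v_i$ next meets $F$ at $v_{i+1}$. Conversely, any set with such a numbering lies within one series class.*

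*Let the* sector *$S_i$ consist of $v_i$ and the cells reachable from it without meeting $F$ again. The sectors partition $S$, and every arc leaving $S_i$ ends at $v_{i+1}$.*

### 3.2 Permutation Representation

Place a *token* in every cell, representing a car or a vacancy. A *step* turns some pairwise disjoint cycles by one cell each, and is a legal move for the cars. A *word* $g$ is a sequence of $|g|$ steps. We also write $g$ for the resulting permutation of $S$, and compose permutations from right to left.

**Theorem 4.** *There is an absolute constant $N_0$ such that, in every layout with $N\ge N_0$ other than a single cycle, every even permutation of $S$ is realized by a word of length $\tilde O(N^2/\omega)$.*

The same bound follows for every solvable multi-agent path finding instance on $G$. If a cell is vacant, moving one agent into it changes the parity. If none is vacant, an odd target is reachable only when some step is odd, and we can apply that step first.

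## 4. A Two-Stage Scheduling Approach

### 4.1 Overview of the approach

We assume that $N$ is sufficiently large until Section 4.5. The first stage shows that *pairs* of tokens can be randomized quickly. The second stage uses this to steer prescribed tokens to a junction, where the order of two steps decides whether they trade places. These meetings are arranged to form a sorting network.

The side effects of the steering are never undone. They add up to one fixed permutation, which the sorting network absorbs. This proves Theorem 4. An enhancement then speeds up sequences with small $W$.

### 4.2 First Stage: Mixing Pairs of Cars

We first locate about $\omega$ cells where cars can wait while others circulate.

**Lemma 5.** *At least one of the following holds.*

*(a) Some set $A$ with $N/10\le|A|\le N-\omega/100$ induces a strongly connected subgraph.*

*(b) There are a cycle $C$ with $n\ge0.99N$ cells, an integer $j\ge1$, and pairwise disjoint cycles $D_1,\dots,D_k$, called* loops*, with $kj\gtrsim\omega$. Each $D_i$ consists of a segment of $C$ with $\ell_i$ cells and fewer than $\ell_i$ cells off $C$, where $2j\le\ell_i<\min\{4j,N/10\}$. Some segment $I$ of $C$ with at least $N/3$ cells meets no loop.*

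Fix an even $\kappa=O(\log N)$ such that every positive integer up to $N^2$ has a non-divisor at most $\kappa/2$. This is possible because $\operatorname{lcm}(1,\dots,r)$ grows exponentially.

A *carrier* for a path is a $\kappa$-periodic sequence of steps that takes one token along the path from its first cell to its last. The token must advance in any $\kappa$ consecutive steps. Other tokens may move arbitrarily.

**Lemma 6.** *If $P$ is a path from $x$ to $x'$ and $Q$ is a path from $x'$ to $x$, then $P$ has a carrier that uses only arcs of $P\cup Q$.*

Let $f$ map $S\times S$ to a Euclidean space. Put $\|f\|^2=\sum_{x,y}|f(x,y)|^2$ and $(f\circ g)(x,y)=f(gx,gy)$. We call $f(x,\cdot)$ *row* $x$. We call $f$ *smooth* if
$$\|f\circ g-f\|^2\le|g|\qquad\text{for every word }g.$$
Periodicity implies that a carrier transports a row almost unchanged, however long the path is.

**Lemma 7.** *Let $f$ be smooth. Consider a carrier that starts at $x$ and lasts $t^*$ steps, and let $h_t$ be the permutation given by its first $t$ steps. Then*
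$$\sum_{y\in S}\ \max_{0\le s,t\le t^*}|f(h_sx,h_sy)-f(h_tx,h_ty)|^2\lesssim1.$$

The three lemmas yield the central inequality.

**Proposition 8.** *If $f$ is smooth and symmetric, there is a vector $\mu$ such that*
$$\sum_{y\ne x}|f(x,y)-\mu|^2\lesssim N/\omega\qquad\text{for every }x\in S.$$

### 4.3 Second Stage: From Pairs to All Permutations

**Lemma 9.** *There are words $g_0,g_1$ of length two such that $\tau=g_0^{-1}g_1$ is a 3-cycle or a product of two disjoint transpositions.*

A *switch* executes $g_0$ when off and $g_1$ when on. A token *touches* the switch if it lies in the support of $\tau$ when the switch begins. A *program* is a sequence of words and switches. A *random setting* turns each switch on independently with probability $1/2$.

**Lemma 10.** *(i) There is a random word of length $\tilde O(N^2/\omega)$ that maps any given unordered pair of cells to any given unordered pair with probability at most $2/\binom N2$.*

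*(ii) There is a program of length $\tilde O(N^2/\omega)$ with $\tilde O(N)$ switches whose random setting maps any given cell to any given cell with probability at least $1/(2N)$.*

**Lemma 11.** *There is an integer $k^*\gtrsim N$ with the following property. Take at most $k^*$ disjoint tuples of at most four tokens each, and give all these tokens distinct target cells. Some word of length $\tilde O(N^2/\omega)$ delivers at least half of the tuples completely.*

Consider a program with $K$ switches. With all switches off, let $h$ be its permutation, and let $h_i$ be the permutation reached just before switch $i$. The *imprint* of switch $i$ is $\tau_i=h_i^{-1}\tau h_i$. By telescoping, the setting $\epsilon\in\{0,1\}^K$ realizes
$$h\,\tau_K^{\epsilon_K}\cdots\tau_1^{\epsilon_1}.\tag{1}$$
*Freezing* a switch means replacing it by $g_0$. This leaves the other imprints unchanged.

**Lemma 12.** *Some program of length $\tilde O(N)$ has at least $N/256$ switches, whose imprints have pairwise disjoint supports.*

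*Proof of Theorem 4.* A *layer* is a family of conjugates of $\tau$ with disjoint supports. We claim that any program can be extended by $\tilde O(N^2/\omega)$ steps so that the new imprints are exactly the members of a given layer.

Take $\min\{k^*,\lfloor N/256\rfloor\}$ members of the layer, or all of them if fewer remain. Assign to each member $\sigma$ a different imprint $\beta$ of the program in Lemma 12. Let $h$ be the permutation of the current program with all switches off.

To achieve $(gh)^{-1}\beta(gh)=\sigma$, a word $g$ need only deliver at most four tokens to specified cells. Lemma 11 gives a word that does so for at least half of the chosen members. Append this word and then the program of Lemma 12, freezing the switches that were not served. After $\tilde O(1)$ repetitions the layer is exhausted, which proves the claim.

Next we find $\tilde O(1)$ fixed layers such that every even permutation is an ordered product of some of their members. Label the cells $1,\dots,N$. The sorting network of Batcher (1968) gives $O(\log^2N)$ matchings on $\{3,\dots,N\}$ such that every permutation of this set is an ordered product of submatchings.

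Let $t_0=(1\,2)$, and let $t_1,\dots,t_r$ be the transpositions of one matching. Any submatching, with $t_0$ added if its size is odd, is a product of some of the commuting elements
$$t_0t_1,\ t_1t_2,\ \dots,\ t_{r-1}t_r.$$
These elements split into two families, each with disjoint supports. If $\tau$ is a 3-cycle, write each element as two 3-cycles on the same four labels. For an even permutation, the added copies of $t_0$ cancel.

We thus obtain the group $\mathrm{Alt}_{12}$ of even permutations fixing 1 and 2, and likewise $\mathrm{Alt}_{34}$. Every even permutation $\pi$ lies in $\mathrm{Alt}_{12}\mathrm{Alt}_{34}\mathrm{Alt}_{12}$. Indeed, an element of $\mathrm{Alt}_{12}$ moves $\pi(1),\pi(2)$ off $\{3,4\}$, and an element of $\mathrm{Alt}_{34}$ then returns them to $1,2$.

By (1), the resulting program realizes $h\pi$ for a fixed $h$ and every even $\pi$. Running it twice realizes every even permutation. ∎

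### 4.4 Enhancement for Small Storage Requirements

When $\omega$ and $W$ are both small, many groups of cars must use the overtaking cells during the same lap.

**Lemma 13.** *Let $\omega\le N/100$. There are a cycle $C$ and positive integers $b,M$, with $\omega\lesssim b\le\omega$ and $N\lesssim M\le|C|$, that have the following property.*

*Suppose the buffer holds at most $M$ cars, standing in line on $C$. Divide them into at most $4M/b$ consecutive groups, and mark at most $b$ cars in each group. A* pass *of $O(N)$ TUs moves the marked cars to the back of their groups. It preserves the order among marked cars and among unmarked cars.*

Passes can sort a line of at most $M$ cars, provided $b\le M$. Suppose each car stands behind fewer than $W$ cars that are due later. Start with a single group.

Divide each group into an early half and a late half by downstream position. Let $v$ be its last early car in line. Fewer than $W$ late cars stand ahead of $v$. Cut the group behind $v$, mark the last $b$ of those cars (or all that remain), and make a pass. After $\lceil W/b\rceil$ passes the halves are separated, each in its original order.

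Treat all groups simultaneously, and repeat until each has at most $b$ cars. There are never more than $2M/b$ groups, or $4M/b$ after the cuts. Finish with binary radix sort inside each group, using $\lceil\log_2b\rceil$ passes. The total time is
$$\tilde O\big(N(1+W/\omega)\big).\tag{2}$$

### 4.5 Overall Implementation

*Proof of Theorem 1(i).* For bounded $N$, admit cars until the next one due is inside, and turn cycles to bring it to the exit. This takes $O(d)$ TUs.

For large $N$ we work in batches. Once every car that can leave has left, fewer than $W$ remain, because the next car due must overtake all of them.

*Dense procedure.* Admit cars until the buffer is full or none remain upstream. Each admission takes one TU: shift the cars along a shortest path from the entrance to a vacant cell.

List the cells as $x_1,x_2,\dots$ by increasing distance to the exit, and fix a shortest-path tree toward it. Release the cars that can leave in two rounds of at most $\lceil N/2\rceil$ cars each. In each round, Theorem 4 places the $i$-th car on $x_i$, with two unconstrained tokens fixing the parity. That car then follows the tree without stopping, timed to reach the exit $N+i$ TUs later. The cells on its way have smaller indices and have already been vacated. Moving cars are at distinct distances from the exit, so they do not collide.

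A batch takes $\tilde O(N^2/\omega)$ TUs. Every batch after the first admits at least $N+1-W$ cars, or all that remain. This proves the bound whenever $\omega\gtrsim N$ or $W\gtrsim N$.

*Sparse procedure.* We may now assume $\omega\le N/100$, $\omega\le M$ and $W\le M/2$. Keep the remaining cars in line on $C$. Admit new cars behind them, along a shortest path from the entrance to $C$, until the line has $M$ cars or none remain upstream. Sort the line in time (2). Release the cars that can leave along a shortest path from $C$ to the exit. Loading and unloading take $O(N)$ TUs, and there are at most $1+2d/M$ batches. This gives the stated bound. The computing time is verified in Supplement C. ∎

## 5. Lower Bound and Managerial Insights

### 5.1 A Lower Bound for Each Instance

Let $\Gamma$ be the graph consisting of a path on the $d$ upstream positions, a path on the $d$ downstream positions, and an edge joining the two positions of each car. Let $\operatorname{cr}(\Gamma)$ be its crossing number in the plane.

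**Proposition 14.** *In every layout, including a single cycle, $T^*\ge\operatorname{cr}(\Gamma)/(2\omega+2)$.*

The resequencing complexity index of Guo and Côté (2026) counts the crossings in one particular drawing of $\Gamma$, with the two paths parallel. Minimizing over all drawings thus turns their index into a valid lower bound. Supplement E derives Theorem 1(ii) from it.

### 5.2 Managerial Insights

*Storage and speed are separate resources.* Adding cells to the largest series class raises $N$ and leaves $\omega$ unchanged. It makes more sequences feasible, but it does not relax the lower bound of Theorem 1(ii).

*Any recirculating layout without a dominant single file is fast.* If $\omega=\Omega(N)$, every instance covered by Corollary 2 takes polylogarithmic time per car. Since $T^*\ge d$, our schedule is then within a polylogarithmic factor of optimal on each such instance.

*The second forward lane is decisive.* An MB-RL with one forward lane is a cycle, so almost all batches of $N$ cars take $\Omega(N^2)$ TUs. With two or more forward lanes, each lane is a series class and $\omega\ge2N/3$. Every batch of $N$ cars then takes $\tilde O(N)$ TUs.

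The last conclusion also holds under the exact rules of Guo and Côté (2026), where two transfer cars serve all lanes. Only the dense procedure is needed, with distances measured from and to the shops. Loading and unloading then use each transfer car at most once per TU. So does each step, because all cycles pass through the RL.

A logarithmic factor is unavoidable there. With two forward lanes, the transfer cars have $O(1)$ options per TU, and their choices determine the output order. Most batches of $N$ cars therefore need $\Omega(N\log N)$ TUs.

## 6. Conclusion

In every recirculating layout other than a single cycle, overtaking capacity determines the worst-case makespan up to polylogarithmic factors. This holds for batches of $N$ cars, and for longer sequences whose storage requirement leaves a fixed fraction of the cells spare.

The results are asymptotic. We have not optimized the logarithmic factors, and the construction is not meant to compete with exact methods at plant scale. Our bounds also leave a gap for long sequences whose storage requirement is within $o(N)$ of $N$.

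# Supplement

We write $C[w,u]$ for the segment of a cycle $C$ from $w$ to $u$.

## A. Structure of Layouts

*Proof of Lemma 3.* Number $F$ along a cycle $C$ containing it. Suppose a walk leaving $v_i$ next meets $F$ at $v\ne v_{i+1}$. Closing the walk with $C[v,v_i]$ gives a closed walk, and hence a cycle, through $v_i$ that avoids $v_{i+1}$. This contradicts the definition of $F$. Conversely, given such a numbering, a cycle through one of the cells passes through all of them.

Every cell lies in some sector. If a cell outside $F$ lies in $S_i$, every path from it first meets $F$ at $v_{i+1}$, so $i$ is unique. The statement about arcs follows. ∎

*Proof of Lemma 5.* Suppose (a) fails. Then every strongly connected set is *small*, with fewer than $N/10$ cells, or *large*, with more than $N-\omega/100$. Build $G$ from one cell by an ear decomposition. Some ear adds more than $0.89N$ cells. It lies on a cycle $C$, which must be large.

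An *ear of $C$* runs from some $u\in C$ to some $w\in C$, possibly with $u=w$, and has no other cell and no arc on $C$. It forms a cycle with $C[w,u]$.

- If this cycle is small, it is a *loop*, and it *covers* $C[w,u]$.
- Otherwise the ear is a *bypass*. It covers the remaining cells of $C$, of which there are fewer than $\omega/100$.

Every walk visits the uncovered cells of $C$ in cyclic order, since ears jump over covered cells only. By Lemma 3, at most $N-\omega$ cells of $C$ are uncovered. Hence at least $0.99\omega$ are covered.

We use the following selection rule. From a family of segments, repeatedly select a longest one and discard those that meet or abut it. The selected segments cover at least a third of the union.

Suppose bypasses cover at least $3\omega/100$ cells. Then some bypasses with disjoint, non-abutting segments cover between $\omega/100$ and $\omega/50$ cells in total. Following $C$ while taking these bypasses gives a closed walk whose cells satisfy (a), a contradiction.

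So loops cover at least $0.96\omega$ cells. Apply the selection rule to the inclusion-maximal loop segments. We obtain disjoint segments of total size at least $0.32\omega$.

Their ears are disjoint as well. If the ears $u_1\to w_1$ and $u_2\to w_2$ met, there would be ears $u_1\to w_2$ and $u_2\to w_1$. The segments $C[w_2,u_1]$ and $C[w_1,u_2]$ each contain both loop segments, and their sizes sum to at most $1.2N$. One of them therefore gives a cycle with at most $0.61N$ cells. That cycle is a loop, contradicting maximality.

Discard the loops with at least as many cells off $C$ as on it. This loses fewer than $\omega/100$ covered cells and leaves only segments with at least two cells. Keep the loops that start in the better half of $C$. Among those, keep the best size class $2j\le\ell_i<4j$, with $j$ a power of two. Then $kj=\Omega(\omega/\log N)$. At least $\lfloor n/2\rfloor-N/10\ge N/3$ consecutive cells of $C$ meet no remaining loop. ∎

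## B. Proofs for the First Stage

*Proof of Lemma 6.* Write $P=(x_0,\dots,x_r)$. Cut $Q$ at its visits to $P$. The pieces that run backward along $P$ together span every arc of $P$. Take a minimal subfamily with this property, in which piece $i$ runs from $x_{b_i}$ to $x_{a_i}$ and $a_1<a_2<\cdots$. Minimality gives $b_1<b_2<\cdots$ and $a_{i+1}\le b_i<a_{i+2}$.

Piece $i$ forms a cycle $C_i$ with $(x_{a_i},\dots,x_{b_i})$. The cycles $C_i$ and $C_{i+1}$ share a segment of $m_i\ge1$ cells, and all other pairs are disjoint. Set $m_i=1$ for the last cycle.

For even $i$, choose $n_i$ with $n_i+1\le\kappa/2$ such that $n_i+1$ does not divide $m_{i-1}m_i$. Turn $C_i$ at steps $2,4,\dots,2n_i$ of each period. Each odd cycle will turn once per period, at an odd step. Let $C_1$ turn at step 1.

The token enters the $i$-th shared segment by a turn of $C_i$. It leaves at the $m_i$-th later turn of $C_i$ or $C_{i+1}$. We need this to be a turn of $C_{i+1}$.

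If $i$ is odd, the two cycles make $n_{i+1}+1$ turns per period, and only one is a turn of $C_i$. Since $n_{i+1}+1\nmid m_i$, the token leaves by $C_{i+1}$.

If $i$ is even, the entry time depends only on the choices for $C_1,\dots,C_i$. Let $s=m_i\bmod(n_i+1)$, so $1\le s\le n_i$. Count the entry as turn 0 of $C_i$. Let $C_{i+1}$ turn, modulo $\kappa$, in the step just after turn $s-1$ of $C_i$. Then the $s$-th turn after entry belongs to $C_{i+1}$, and by periodicity so does the $m_i$-th.

Every cycle turns in any $\kappa$ consecutive steps, so the token advances as required. ∎

*Proof of Lemma 7.* Let $\rho=h_\kappa$ and $r=\lfloor t^*/\kappa\rfloor<N$. Put $u_q(y)=f(\rho^qx,\rho^qy)$ for $0\le q\le r$. The cells $\rho^qx$ are distinct, so the pairs $(\rho^qx,\rho^qy)$ are distinct over all $(q,y)$. Smoothness gives, for every $i$,
$$\sum_y\sum_{q\le r-i}|u_{q+i}(y)-u_q(y)|^2\le\kappa i.$$

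Bisect $\{0,\dots,r\}$ repeatedly, in $O(\log N)$ levels. Consider a level whose intervals have $m$ or $m-1$ elements. For an interval $Y$ and one of its halves $Y'$, the averages of $u_q(y)$ satisfy
$$|\bar u_{Y'}-\bar u_Y|^2\le\frac1{|Y||Y'|}\sum_{q\in Y',\,q'\in Y}|u_q-u_{q'}|^2.$$
Summed over the level and over $y$, this is $O(m^{-2}\sum_{i<m}\kappa i)=O(\kappa)$.

Each $u_q$ differs from the overall average by a sum of one such difference per level. Cauchy–Schwarz therefore gives
$$\sum_y\max_{q,q'}|u_q(y)-u_{q'}(y)|^2=O(\kappa\log^2N).$$

Finally, each $h_t$ equals $h_s\rho^q$ with $s<\kappa$. The incomplete periods contribute $O(\sum_{s<\kappa}\|f\circ h_s-f\|^2)=O(\kappa^2)$. ∎

*Proof of Proposition 8.* Say that row $x$ is *$\eta$-close to $\alpha$ on $Y$* if $\sum_{y\in Y}|f(x,y)-\alpha|^2\le\eta$. The word *close* alone means $\tilde O(N/\omega)$-close. We use two rules.

- **(R1)** Suppose a stretch $g$ of a carrier takes its token from $x$ to $x'$, and row $x$ is $\eta$-close to $\alpha$ on $Y$. By Lemma 7, row $x'$ is $\tilde O(\eta+1)$-close to $\alpha$ on $gY$.
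- **(R2)** If a row is $\eta$-close to $\alpha$ and to $\alpha'$ on two sets sharing $\Omega(N)$ cells, then $N|\alpha-\alpha'|^2=O(\eta)$.

By Lemma 6 and (R1), it suffices to find one row $x$ that is close to some $\mu$ on $S\setminus\{x\}$.

Take $A$ from Lemma 5(a), or put $A=C$ in case (b). Let $B=S\setminus A$. For $z\in B$, let $\phi(z)$ be the mean of row $z$ on $A$, and put $e(z)=\sum_{y\in A}|f(z,y)-\phi(z)|^2$.

Carriers inside $A$ fix $B$ pointwise. Hence $\sum_{z\in B}|f(x,z)-f(x',z)|^2\lesssim1$ for all $x,x'\in A$. Averaging over $x'$ and using symmetry, we get
$$\sum_{z\in B}|f(x,z)-\phi(z)|^2\lesssim1\quad(x\in A),\qquad\sum_{z\in B}e(z)\lesssim N.\tag{3}$$
In both cases we will find $\mu$ with
$$N|\phi(z)-\mu|^2\lesssim e(z)+N/\omega\qquad(z\in B).\tag{4}$$
Summing (4) over $z$ and using (3) then shows that
$$\text{every row }x\in A\text{ is close to }\mu\text{ on }B.\tag{5}$$

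**Case (a).** For $z\in B$, let $P$ be a shortest path from $z$ to $A$, ending at $w(z)$. Let $Q$ run from $w(z)$ inside $A$ and then along a shortest path from $A$ to $z$. Lemma 6 gives the *exit carrier* of $z$.

Among the arcs of $P\cup Q$, only the last arc of $P$ enters $A$. So at most one token enters $A$ per step, always at $w(z)$. In particular, a stretch $g$ of $t$ steps satisfies $|gA\cap A|\ge|A|-t$.

Let $r=\lfloor|A|/(4\kappa)\rfloor$. At least $\min\{r,|B|\}\gtrsim\omega$ cells of $B$ have a path of length at most $r$ to $A$. By (3), one of them, $z^*$, has $e(z^*)\lesssim N/\omega$. Put $\mu=\phi(z^*)$, so that row $z^*$ is close to $\mu$ on $A$.

The exit carrier of $z^*$ lasts at most $|A|/4$ steps. Follow it by a carrier inside $A$ and apply (R1). This shows that every row in $A$ is close to $\mu$ on some subset of $A$ of size at least $3|A|/4$.

Now take any $z\in B$, and let $z_0,\dots,z_{t^*}$ be the positions of its token under its exit carrier. Any $|A|/8$ consecutive times before $t^*$ show $\Omega(N/\kappa)$ distinct cells of $B$. By (3), one of these cells has $e\lesssim1$.

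Since $t^*\le\kappa N$, we can choose $O(\kappa)$ times from $0$ to $t^*$, with gaps at most $|A|/4$, such that $e(z_t)\lesssim1$ at every intermediate chosen time. Apply (R1) and (R2) across each gap. Across the last gap we compare with $\mu$, on an overlap of at least $|A|/2$ cells. The triangle inequality gives (4), and hence (5).

It remains to treat row $z^*$ on $B\setminus\{z^*\}$. Run the exit carrier of $z^*$. For each $y\in B\setminus\{z^*\}$, stop when one of the tokens from $z^*$ and $y$ first enters $A$. The two tokens then occupy $\{w(z^*),z'\}$ for some $z'\in B$.

A given $z'$ arises for at most one $y$ for which the carried token enters first. It arises for at most $\kappa$ other $y$, since the carried token rests at $z'$ for at most $\kappa$ timestamps. Lemma 7, symmetry and (5) give
$$\sum_{y\in B\setminus\{z^*\}}|f(z^*,y)-\mu|^2\lesssim1+(\kappa+1)\sum_{z'\in B}|f(w(z^*),z')-\mu|^2\lesssim N/\omega.$$

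**Case (b).** Let $c$ be one turn of $C$. Let $H$ consist of the first $\ell_i-j$ cells of each loop segment, so $|H|\gtrsim\omega$. For $0\le s\le j$, let $\rho_s$ turn $C$ by $s$ cells and then turn every $D_i$ by $|D_i|-s$ cells. The second part has the effect of turning each loop backward by $s$. Thus $|\rho_s|\le9j$, and $\rho_s$ fixes $H$ pointwise.

We need two facts about these words. First, put $\theta_r=\rho_{r\bmod j}\,\rho_j^{\lfloor r/j\rfloor}$ for $0\le r<n$. If $y'$ lies $r$ cells after $y$ within $I$, then $\theta_ry=y'$.

Second, consider a token in $C\setminus H$ under repetitions of $\rho_j$. It first advances $j$ cells along $C$. If it lands in a loop segment, it lands in the first $j$ cells. It then travels backward around the loop, $j$ cells per repetition, and reaches the last $j$ cells of that segment within five repetitions.

Thus the token keeps returning to $C\setminus H$, gaining at least $j$ cells each time, and it crosses $I$ in strides of exactly $j$. Put $q^*=\lceil11n/j\rceil$. Every $y\in C\setminus H$ then has $\rho_j^qy\in I$ for at least $\lfloor|I|/j\rfloor=\Omega(q^*)$ values $q\le q^*$.

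Let $\Delta_a(g)=\sum_y|f(a,y)-f(a,gy)|^2$. Each word $g=\theta_r$ or $g=\rho_j^q$ above fixes $H$ and has length $O(N)$. So $\sum_{a\in H}\Delta_a(g)=O(N)$. Hence some $a\in H$ satisfies
$$\frac1n\sum_{r<n}\Delta_a(\theta_r)+\frac1{q^*}\sum_{q\le q^*}\Delta_a(\rho_j^q)\lesssim N/\omega.$$
Let $\mu$ be the mean of row $a$ on $I$. The two facts give, in turn,
$$\sum_{y\in I}|f(a,y)-\mu|^2\le\frac1{|I|}\sum_{r<n}\Delta_a(\theta_r)\lesssim N/\omega,$$
$$\sum_{y\in C\setminus H}|f(a,y)-\mu|^2\le\frac{O(1)}{q^*}\sum_{q\le q^*}\Big(\Delta_a(\rho_j^q)+\sum_{y\in I}|f(a,y)-\mu|^2\Big)\lesssim N/\omega.\tag{6}$$

Put $\psi(\delta)=f(a,c^\delta a)-\mu$. Turning a single cycle repeatedly is a carrier, so Lemma 7 gives
$$\sum_{\delta=1}^{n-1}|f(x,c^\delta x)-\mu-\psi(\delta)|^2\lesssim1\qquad(x\in C).\tag{7}$$
Let $x$ be the last cell of the segment of $D_1$. Turning $D_1$ by $j$ cells carries $c^{-j}x$ to $x$ and fixes $c^\delta x$ for $1\le\delta\le n-\ell_1$. Lemma 7 and (7) yield
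$$\sum_{\delta=1}^{n-\ell_1}|\psi(\delta+j)-\psi(\delta)|^2\lesssim1.\tag{8}$$

Each run of $H$ has fewer than $3j$ cells and is followed by $j$ cells outside $H$. So for each $\delta\le n/2$, one of the cells $c^{\delta+ij}a$ with $0\le i\le3$ lies outside $H$. Here $\delta+3j\le n-\ell_1$. By (6) and (8),
$$\sum_{1\le\delta\le n/2}|\psi(\delta)|^2\lesssim N/\omega.$$

By (7) and symmetry, the sum of $|f(x,y)-\mu|^2$ over distinct $x,y\in C$ is $\tilde O(N^2/\omega)$. Some row $x_0\in C$ is therefore close to $\mu$ on $C\setminus\{x_0\}$.

A carrier from any $z\in B$ to $x_0$ maps at least $0.98N$ cells of $C$ into $C\setminus\{x_0\}$. Rules (R1) and (R2) give (4). By (5), row $x_0$ is close to $\mu$ on $B$ as well. ∎

## C. Proofs for the Second Stage

*Proof of Lemma 9.* Since $G$ is not a cycle, some cycle has an ear. This gives two cycles whose common cells form a path $y_1,\dots,y_\ell$. Let $c,c'$ be their turns, and put $g_0=cc'$ and $g_1=c'c$.

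These permutations agree except possibly on $y_{\ell-1}$, $y_\ell$ and the predecessors of $y_1$ on the two cycles. At least one of these predecessors lies off the common path. One order takes it to $y_1$, and the other takes it beyond $y_1$. Thus $\tau$ is a nontrivial even permutation that moves at most four cells. ∎

*Proof of Lemma 10.* (i) We build a random word $g$, starting from the empty word. For $x\ne y$, let $f(x,y)$ be the probability vector of $g^{-1}\{x,y\}$ minus the uniform vector. Put $f(x,x)=0$. The off-diagonal values of $f$ average to zero.

Appending a word $h$ with probability $1/2$ replaces $f$ by $(f+f\circ h^{-1})/2$. This lowers $\|f\|^2$ by $\|f\circ h-f\|^2/4$.

Let $\lambda=\max_h\|f\circ h-f\|^2/|h|$. After scaling, Proposition 8 gives $\|f\|^2\lesssim\lambda N^2/\omega$. Hence there is a fixed $L\lesssim N^2/\omega$ such that the maximizing word multiplies $\|f\|^2$ by at most $1-|h|/L$. In particular, $|h|\le L$. Initially $\|f\|^2\le N^2$. After total length $O(L\log N)$ we have $\|f\|^2\le N^{-7}$, which proves (i).

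(ii) We build a random program in the same way. For each outcome, let $P(x,y)$ be the probability that a random setting maps $y$ to $x$. Let $J$ be the matrix with all entries $1/N$, and put
$$f=\mathbb E\,(P-J)(P-J)^{\mathsf T}.$$
This matrix is symmetric, its entries sum to zero, and initially $\|f\|^2\le N$. Appending a word with probability $1/2$ acts on $f$ as before.

Appending a switch replaces $f$ by $ZfZ^{\mathsf T}$, where $Z=g_0(\mathrm{Id}+\tau)/2$ in permutation matrices. Since $Z$ is a contraction, the new squared norm is at most
$$\|(\mathrm{Id}+\tau)f/2\|^2=\|f\|^2-\|f-\tau f\|^2/4.$$
Fix a cell $a$ moved by $\tau$. The decrease is at least $|f(a,a)-f(\tau a,a)|^2/4$.

Charge $|h|$ for a word $h$ and $N/\omega$ for a switch. Let $\lambda$ be the best decrease per unit charged. Proposition 8 bounds the squared deviation from $\mu$ of each row, off the diagonal, by $\tilde O(\lambda N/\omega)$. The switch estimate extends this bound to $f(a,a)$. The term $y=x$ in Lemma 7 extends it to every diagonal entry.

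Hence $\|f\|^2\le\|f-\mu\|^2\lesssim\lambda N^2/\omega$. Greedy choices reach $\|f\|^2\le N^{-7}$ at a total charge of $\tilde O(N^2/\omega)$, and so with $\tilde O(N)$ switches. Then
$$\mathbb E\|P-J\|^2=\operatorname{tr}f\le\sqrt N\,\|f\|\le N^{-3}.$$
With probability at least $1/2$, an outcome has $\|P-J\|^2\le2N^{-3}$. All its entries are then at least $1/(2N)$. ∎

*Proof of Lemma 11.* Run a random word $R$ from Lemma 10(i), two copies of the program from Lemma 10(ii), and an independent copy $R'$ of $R$. A token with start $x$ and target $x'$ must cross the two programs from $Rx$ to $R'^{-1}x'$.

For each token independently, choose a uniformly random cell at which to pass from the first copy to the second. In each copy, sample a trajectory from a random setting conditioned on the required endpoints. Every transition probability is at least $1/(2N)$. So the law of the trajectory in the first copy is at most twice the unconditioned law from $Rx$.

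Fix a switch of the first copy. Let $\nu(s)$ be the probability that the token starting at $s$ touches it under a random setting. Then $\sum_s\nu(s)\le4$. Two given sampled trajectories both touch this switch with probability at most
$$\frac2{\binom N2}\sum_{\{s,s'\}}4\nu(s)\nu(s')\le\frac{64}{\binom N2}.$$
The same bound holds in the second copy, with trajectories indexed by their end cells. There are $\tilde O(N)$ switches, so two trajectories share a switch with probability $\tilde O(1/N)$.

Choose $k^*\gtrsim N$ so that each tuple has probability at least $3/4$ that none of its trajectories shares a switch with any other trajectory. With probability at least $1/2$, at least half of the tuples have this property. A trajectory depends only on the switches it touches, so one setting delivers all these tuples. ∎

*Proof of Lemma 12.* We build a random program and stop after $\lceil N/64\rceil$ switches. With all switches off, let $u(x)$ be the expected number of switches touched so far by the token now at $x$. Until we stop, the mean of $u$ is at most $1/16$.

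If $u\le1/8$ on the support of $\tau$, append a switch. This raises $\|u\|^2$ by at most 5. With probability at least $1/2$ the switch is *fresh*, meaning that none of its tokens touched an earlier switch.

Otherwise two values of $u$ differ by at least $1/16$. Apply Lemmas 6 and 7 to a multiple of $f(x,y)=u(x)\mathbf 1_{x=y}$. They give a word $h$ with $\|u\circ h-u\|^2\gtrsim|h|$. Append $h$ with probability $1/2$, which lowers $\|u\|^2$ by an amount $\gtrsim|h|$.

The total increase of $\|u\|^2$ is $O(N)$, so the total length is $\tilde O(N)$. With probability at least $1/3$, at least a quarter of the switches are fresh. Freeze the others. ∎

*Computing time.* The proof of Lemma 5 constructs one of its two alternatives in polynomial time, using one ear per pair of endpoints. Lemma 7 and Proposition 8 use smoothness only for polynomially many explicit words: the prefixes of the chosen carriers, the words $\theta_r$, and the words $\rho_j^q$. All maximizations above may be restricted to these words.

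The arrays $f$ and $u$ have polynomial size and undergo polynomially many rational averaging operations. Each random choice succeeds with constant probability and can be checked. The construction therefore runs in expected polynomial time.

## D. Proof of Lemma 13

Cars on a cycle of $n$ cells can reach any placement with the same cyclic order in $O(n)$ TUs. To see this, unroll the cycle, choose targets ahead of the cars in the same order, and let each car run until it reaches its target.

Let $F$ be a largest series class, so $|F|\ge0.99N$. In case (a) of Lemma 5, the set $A$ meets $F$ and hence contains a cycle $C\supseteq F$. Between $\omega/100$ and $\omega$ cells lie off $C$. In case (b), take the given $C$.

Imagine $|C|$ *slots* moving around $C$ at unit speed. Give each group of $r$ cars a window of $\tilde O(r+\omega)$ consecutive slots. Since $b\gtrsim\omega$, the windows need $\tilde O(M)$ slots in total, so they fit for a suitable $M\gtrsim N$. Cars ride in their slots unless told otherwise. Each group is served during its next full lap from a base cell, chosen in $F$ in case (a) and in $I$ in case (b).

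**Case (a).** Order the strong components of $G-C$ topologically. Choose an *inbound* forest of paths from $C$ to all other cells that enters each component by a single arc. Choose an *outbound* forest of paths back to $C$ that leaves each component by a single arc. In each component $K$, select parking cells as follows:

1. If $|K|<N_0$, select one cell.
2. If $|K|\ge N_0$ and $K$ has overtaking capacity at least $|K|/2$, select all but two cells.
3. Otherwise, select a largest series class of $K$.

This gives $b=\Omega(\omega)$ parking cells. List them twice, both times with the components in reverse topological order. Within a component, the *filling list* goes by decreasing inbound depth, and the *emptying list* by increasing outbound depth. Reserve $b$ empty slots behind each group. The group is served in three phases.

First, its $i$-th marked car turns off $C$ and runs through the inbound forest to the $i$-th cell of the filling list. Parking cells on its way come later in that list, so it is not obstructed.

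Second, inside each component, the car on the $i$-th cell of the filling list moves to the $i$-th cell of the emptying list. Type 1 requires no move. For type 2, use Theorem 4, with the two vacancies fixing the parity. For type 3, Lemma 3 shows that both lists run backward around the series class, so it suffices to advance the cars along a cycle through it. This phase takes $\tilde O(\omega)$ TUs.

Third, the $i$-th marked car runs through the outbound forest at unit speed, timed to meet the $i$-th reserved slot. Parking cells on its way come earlier in the emptying list and have already been vacated. Moving cars in the same tree are at distinct depths.

Apart from its root on $C$, each tree lies in one sector of $F$, and so does each component. The trees of a sector attach to at most $\omega+2$ consecutive cells of $C$. Leaving $\tilde O(\omega)$ empty slots before and after the reserved slots therefore separates the three phases, and successive groups, in every sector.

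**Case (b).** Put $b=kj$. Loops are too short to meet $F$, so $b\le\omega$. Place each group in *blocks* of $j$ consecutive slots whose fronts are $10j$ slots apart, and add $k$ empty blocks with the same spacing. Loop $D_i$ collects the marked cars numbered $(i-1)j+1,\dots,ij$. The cars it holds rest in cells $j,j-1,\dots$ of its segment, with the earliest in front.

When a block is about to enter the segment, the held cars start moving ahead of it. They go once around the loop, followed by any newly collected cars, and stop in the resting cells. All other cars keep their slots.

The held cars return to the start of the segment after at least $|D_i|-j+1>j$ TUs, when the block has fully entered. All collected cars are at rest within $|D_i|+2j\le10j$ TUs, before the next block arrives. When the $i$-th empty block covers the first $j$ cells of the segment, the held cars take its slots and ride on. The marked cars thus end behind their group, in their original order. ∎

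## E. Proofs of the Lower Bounds

*Proof of Proposition 14.* Take a schedule of makespan $T$, and the sectors of a largest series class. Then $\sum_i(|S_i|-1)=\omega$. We draw $\Gamma$ on a cylinder whose vertical axis is time. Each sector gets a vertical strip, and the strips are arranged in cyclic order with gaps between them.

Draw the upstream path along the rear edge of the strip of the entrance. Draw the downstream path along the front edge of the strip of the exit. Place their vertices at the entry and exit times.

Each car is a curve that runs vertically in the strip of its current sector. Within a strip, cars are ordered by arrival, with the newest at the rear. In each TU we draw departures first and arrivals second. A car leaving $S_i$ crosses at most $|S_i|-1$ curves on its way to the front edge. An arriving car joins at the rear and crosses no other car.

At most one car per TU passes from $S_i$ to $S_{i+1}$, because it must enter $v_{i+1}$. These transfers cause at most $\omega$ crossings between cars and at most two crossings with the paths. A car going downstream causes at most $\omega$ more. The cylinder embeds in the plane, so $\operatorname{cr}(\Gamma)\le(2\omega+2)T$. ∎

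*Proof of Theorem 1(ii).* Let $\operatorname{bw}(\Gamma)$ be the least number of edges cut by a partition of the vertices into two parts, each containing at least a third of them. Pach et al. (1996) prove that every graph satisfies
$$\operatorname{bw}(\Gamma)\le10\sqrt{\operatorname{cr}(\Gamma)}+2\sqrt{\textstyle\sum_v\deg(v)^2}.$$
Our graph has $2d$ vertices and maximum degree at most three. So, for large $d$, the bound $\operatorname{bw}(\Gamma)>d/100$ implies $\operatorname{cr}(\Gamma)=\Omega(d^2)$.

Take a uniformly random downstream sequence, and put $\beta=\sum_{i\le d/100}\binom di\le2^{0.09d}$. A balanced red–blue partition cutting at most $d/100$ edges changes color at most $d/100$ times on each path. There are at most $4\beta^2$ such colorings. The red counts on the two paths must differ by at most $d/100$, so each lies between $d/4$ and $3d/4$.

For a fixed coloring, the red upstream positions map to a uniformly random set of the same size. This set differs from the red downstream set in at most $d/100$ positions with probability at most
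$$\beta\Big/\binom d{\lceil d/4\rceil}\le\beta\,2^{-d/2}.$$
Hence $\operatorname{bw}(\Gamma)>d/100$ except with probability $4\beta^32^{-d/2}=2^{-\Omega(d)}$. Proposition 14 and $T^*\ge d$ give the second statement. For bounded $d$, the bound $T^*\ge d$ suffices.

For the first statement, $T^*\ge d$ again suffices if $W$ is bounded. Otherwise, apply a permutation with crossing number $\Omega(W^2)$ to each of $\lfloor d/W\rfloor$ consecutive blocks of $W$ cars, and leave the remaining cars in place. The storage requirement is at most $W$. The blocks give disjoint subgraphs of $\Gamma$, so $\operatorname{cr}(\Gamma)=\Omega(dW)$. Proposition 14 and $T^*\ge d$ complete the proof. ∎
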